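# On the best rate of stabilization in mean of $N$-level quantum angular momentum systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When $J_z$ is measured continuously with strength $M$ and efficiency $\eta$, an $N$-level angular momentum system approaches a random eigenstate at the rate $\eta M/2$ in mean. We ask whether feedback rotations can select the eigenstate at the same rate. For $\eta<1$, we show that no eigenstate can be stabilized faster in mean, and that for every odd $N\ge3$ the central eigenstate is strictly slower. The loss is bounded below in terms of $N$ and $\eta$ alone, so unbounded or history-dependent controls cannot remove it. For $N=3$ and $\eta\le 3/4$, the rate for the central eigenstate is at most $4\eta M/9$. Finally, we construct controllers for $N=3$ which show that both the target and the efficiency matter. The optimal rate equals $\eta M/2$ for the two extremal eigenstates when $\eta<1$, and for the central one when $\eta=1$ and the free Hamiltonian vanishes.

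## 1 Introduction

Continuous measurement of $J_z$ drives an angular momentum system towards one of the eigenstates of this operator, and feedback is used to decide which one. The eigenstate with eigenvalue zero, which we call *central*, is a natural target: in an atomic ensemble it is a highly entangled Dicke state [13]. Global stabilization of an arbitrary eigenstate was established in [10].

In [5], Liang, Amini and Mason obtained convergence rates for this model. Without control, the Bures distance to the set of eigenstates decays at rate at least $\eta M/2$, both in mean and almost surely. With their feedback laws, the distance to the target decays almost surely at rate at least $\eta M$ for the extremal eigenstates, and at least $\eta M/2$ for the others when the initial state has full rank. They make no closed-loop claim in mean, although their three-level simulations compare sample averages with the exponent $-\eta M/2$. Further almost sure results can be found in [1, 6] and in the survey [7].

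In [2], Cardona, Sarlette and Rouchon proved exponential stabilization in mean by noise-assisted feedback. For the central eigenstate of a five-level system they observed about half of the open-loop rate, and they suggested that tuning could give rates similar to the open-loop one.

In the converse direction, the closest results we know are the purification bounds of Liu, Wang, Li and Ma [8, 9], which allow arbitrary unitary controls. With $J=(N-1)/2$, they imply that the rate in mean is at most $\frac23J(J+1)\eta M$. This equals $\eta M/2$ for $N=2$, but it is $4\eta M/3$ for $N=3$ and grows like $N^2$. The bounds in [4, 11] concern a different quantity, the steady-state fidelity under decoherence.

The main contribution of this paper is to show that the mean estimate of [5, Theorem 5.1] does not extend to the closed loop in general, whatever the feedback. Let $\Lambda_{\bar n}$ be the best rate in mean for the target with index $\bar n\in\{0,\dots,2J\}$ (Definition 2.1). We prove the following.

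| Dimension and target | Assumptions | Result | Theorem |
|---|---|---|---|
| any $N$, any eigenstate | $\eta<1$ | $\Lambda_{\bar n}\le\eta M/2$ | 5.1 |
| odd $N\ge3$, central | $\eta<1$ | $\Lambda_J<\eta M/2$ | 5.2 |
| $N=3$, central | $\eta\le3/4$ | $\Lambda_1\le4\eta M/9$ | 6.1 |
| $N=3$, extremal | $\eta<1$ | $\Lambda_0=\Lambda_2=\eta M/2$ | 6.3 |
| $N=3$, central | $\eta=1$, no free Hamiltonian | $\Lambda_1=M/2$ | 6.4 |

The strict loss in Theorem 5.2 also holds for the mean infidelity, and for each initial state which is not a rotation of the target. Its proof uses a spin length $f(\rho)$ which vanishes at the central eigenstate and for which $e^{\eta Mt/2}f(\rho_t)$ is a submartingale under every control. This submartingale gains a definite amount at each visit to the appreciably mixed states. When $\eta<1$, rare trajectories return to these states often enough to make the gains grow exponentially. The mechanism is analogous to the binding of a one-dimensional particle by an arbitrarily weak well [12].

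**Notations.** We write $\|\cdot\|$ for the Hilbert–Schmidt norm, $|\cdot|$ for the Euclidean norm, and $\{A,B\}=AB+BA$. The letters $c,C$ denote positive constants which may change from line to line. In Section 4 they depend only on $N$ and $\eta$.

## 2 System description

Let $N=2J+1\ge2$, and let $\mathbf J=(J_x,J_y,J_z)$ be the spin-$J$ matrices, so that $[J_x,J_y]=iJ_z$ and cyclically. We use the standard basis, in which $J_ze_n=(J-n)e_n$ for $0\le n\le 2J$ and $iJ_y$ is real. The eigenstates are $\boldsymbol\rho_n=e_ne_n^*$. On the set $\mathcal S$ of density matrices, the model of [5] is

$$d\rho_t=\Big(-i[\omega J_z+u_tJ_y,\rho_t]-\frac M2[J_z,[J_z,\rho_t]]\Big)dt+\sqrt{\eta M}\,G(\rho_t)\,dW_t,\tag{1}$$

where $G(\rho)=\{J_z,\rho\}-2\mathrm{Tr}(J_z\rho)\rho$, $\omega\ge0$, $M>0$ and $\eta\in(0,1]$.

A *trajectory* is a continuous adapted $\mathcal S$-valued solution of (1) on a filtered probability space. Here $W$ is an $(\mathcal F_t)$-Wiener process, and $u$ is any progressively measurable process with locally integrable paths. The initial state may be random.

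The Bures distance to an eigenstate is $d_B(\rho,\boldsymbol\rho_n)=(2-2\sqrt{\rho_{n,n}})^{1/2}$. Hence

$$1-\rho_{n,n}\le d_B^2(\rho,\boldsymbol\rho_n)\le2(1-\rho_{n,n}).$$

The following definition optimizes the notion of exponential stability in mean used in [5].

**Definition 2.1.** The optimal rate $\Lambda_{\bar n}$ is the supremum of those $\lambda\ge0$ for which there is a constant $C$ such that, from each $\rho_0\in\mathcal S$, some trajectory satisfies

$$\mathbb E\,d_B(\rho_t,\boldsymbol\rho_{\bar n})\le C\,d_B(\rho_0,\boldsymbol\rho_{\bar n})\,e^{-\lambda t},\qquad t\ge0.\tag{2}$$

By rescaling time, we take $M=1$ in Sections 3 and 4 and in all proofs. We set $\delta=1-\eta$.

## 3 Basic stochastic tools

**Invariant functions.** A *rotation* is a unitary matrix $e^{-i\theta\cdot\mathbf J}$ with $\theta\in\mathbb R^3$. Let $h$ be a $\mathcal C^2$ function of $\rho$ which is invariant under conjugation by rotations, and put $\Gamma=i[J_z,\rho]$. The Hamiltonian term of (1) does not act on $h$. Differentiating $h(e^{i\theta J_z}\rho e^{-i\theta J_z})$ twice in $\theta$ gives $Dh\big[[J_z,[J_z,\rho]]\big]=D^2h[\Gamma,\Gamma]$. Therefore, for every control, $dh(\rho_t)=\mathscr Lh\,dt+\sqrt\eta\,\mathscr Gh\,dW_t$, where

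$$\mathscr Lh=\frac\eta2D^2h[G,G]-\frac12D^2h[\Gamma,\Gamma],\qquad \mathscr Gh=Dh[G].\tag{3}$$

**Restarting.** Let $\sigma$ be a stopping time. Let $\Xi\ge0$ be an $\mathcal F_\sigma$-measurable weight which vanishes on $\{\sigma=\infty\}$ and satisfies $0<\mathbb E\,\Xi<\infty$. By the strong Markov property of $W$, the process $(\rho_{\sigma+t})_{t\ge0}$ is a trajectory under the probability $\Xi\,d\mathbb P/\mathbb E\,\Xi$.

**Short pulses.** In the frame rotating by the angle $\int u\,dt$ about the $y$ axis, the coefficients of (1) are bounded independently of $u$. Thus, for $\Delta\le1$ and $\theta=\int_t^{t+\Delta}u$,

$$\mathbb E\big(\|\rho_{t+\Delta}-e^{-i\theta J_y}\rho_te^{i\theta J_y}\|\ \big|\ \mathcal F_t\big)\le C\sqrt\Delta,\tag{4}$$

with $C$ independent of $u$. The same change of frame gives existence, uniqueness and finite moments for the linear equations used below.

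**Open loop.** If $u\equiv0$, Itô's formula shows that $\rho_{k,k}(t)$ and $e^{\eta(j-k)^2t/2}\sqrt{\rho_{j,j}(t)\rho_{k,k}(t)}$ are martingales. See the proof of [2, Lemma 2.1].

## 4 Preliminary results

We first study the dynamics near pure states. For $a\in\{x,y,z\}$, set

$$s_a=\mathrm{Tr}(\rho J_a),\quad \tilde J_a=J_a-s_aI,\quad T_a=\rho^{1/2}\tilde J_a\rho^{1/2},\quad \nu_a=\mathrm{Tr}(\rho\tilde J_a\tilde J_z).$$

Let $v=\nu_z\ge0$ be the variance of $J_z$. The functions $|s|^2$ and

$$P=1-\mathrm{Tr}\rho^2,\qquad Z=\sum_a\|T_a\|^2=\sum_a\mathrm{Tr}(\rho\tilde J_a\rho\tilde J_a)$$

are invariant polynomials. Estimates for $P$ similar to those below appear in [8].

**Lemma 4.1.** *There is a constant $C_0$ such that, on $\mathcal S$,*

- *(a) $Z\le C_0P$, $\ |\mathscr GP|\le C_0P$, and $\mathscr LP\ge2\delta(v-C_0P)_+-C_0P(P+v)$;*
- *(b) $\mathscr LZ\ge2\delta|\nu|^2-C_0\mathcal E$, where $\mathcal E=P|\nu|+(P+v)(\sqrt Z+P)$;*
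- *(c) $|\mathscr GZ|\le2Z+C_0(P|\nu|+P^2+\sqrt{ZPv})$;*
- *(d) $\mathscr L|s|^2\ge-4|\nu|^2$ and $\big|\mathscr G|s|^2\big|\le4|s||\nu|$.*

*Proof.* We work in an eigenbasis of $\rho$, with eigenvalues $p_1\ge\dots\ge p_N$. Then $1-p_1\le P$, and $\rho-\rho^2$ is nonnegative with trace $P$. Put $Q_a=\rho^{1/2}\tilde J_a\tilde J_z\rho^{1/2}$. We use three facts about matrix entries.

1. Since $\mathrm{Tr}\,T_a=0$ and $\mathrm{Tr}\,Q_a=\nu_a$, all diagonal entries of $T_a$ and $Q_a$ are $O(P)$, except that $(Q_a)_{11}=\nu_a+O(P)$. The off-diagonal entries of $T_a$ are $O(\sqrt P)$.
2. Since $\|\tilde J_z\rho^{1/2}\|^2=v$, all entries of $Q_a$ and $T_z$ outside the first row are $O(\sqrt{Pv})$.
3. The matrix $Q_a-Q_a^*=\rho^{1/2}[J_a,J_z]\rho^{1/2}$ has the same off-diagonal entries as $-iT_y$, $iT_x$, $0$ for $a=x,y,z$ respectively.

In particular, the entries of $Q_a$ above the diagonal are $O(\sqrt Z+\sqrt{Pv})$. It follows that

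$$Z=O(P),\qquad\|T_z\|^2=O(P(P+v)),\qquad\mathrm{Tr}\,Q_a^2=\nu_a^2+O(\mathcal E).$$

Let $E=\zeta\tilde J_z\rho+\bar\zeta\rho\tilde J_z$. This is $G$ for $\zeta=1$ and $\Gamma$ for $\zeta=i$. The derivative of $s_a$ along $E$ is $b_a=2\,\mathrm{Re}(\zeta\nu_a)$, so (3) gives (d). It also gives

$$\mathscr LP=2\delta\,\mathrm{Tr}(\rho^2\tilde J_z^2)-2(1+\eta)\|T_z\|^2,\qquad\mathscr GP=-4\,\mathrm{Tr}(\rho^2\tilde J_z).\tag{5}$$

Here $\mathrm{Tr}(\rho^2\tilde J_a)=O(P)$ and $0\le\mathrm{Tr}(\rho^2\tilde J_z^2)=v+O(P)$. This proves (a).

Expanding $Z(\rho+tE)=\sum_a\mathrm{Tr}\big[((\rho+tE)(\tilde J_a-tb_a))^2\big]$, we find

$$DZ[E]=2\sum_a\big[\mathrm{Tr}(\rho\tilde J_aE\tilde J_a)-b_a\mathrm{Tr}(\rho^2\tilde J_a)\big],$$

$$\tfrac12D^2Z[E,E]=\sum_a\big[\mathrm{Tr}(E\tilde J_aE\tilde J_a)+b_a^2\,\mathrm{Tr}\rho^2-4b_a\,\mathrm{Re}\,\mathrm{Tr}(\rho\tilde J_aE)\big].$$

The traces in the second formula are

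$$\mathrm{Tr}(E\tilde J_aE\tilde J_a)=2\,\mathrm{Re}(\zeta^2\mathrm{Tr}\,Q_a^2)+2\,\mathrm{Tr}(T_a\rho^{1/2}\tilde J_z\tilde J_a\tilde J_z\rho^{1/2})=2\,\mathrm{Re}(\zeta^2\nu_a^2)+O(\mathcal E),$$

$$\mathrm{Tr}(\rho\tilde J_aE)=\zeta\,\mathrm{Tr}(\rho^2\tilde J_a\tilde J_z)+\bar\zeta\,\mathrm{Tr}(T_aT_z)=\zeta\nu_a+O(P).$$

Since $2\,\mathrm{Re}(z^2)-4(\mathrm{Re}\,z)^2=-2|z|^2$, we get $\frac12D^2Z[E,E]=-2|\nu|^2+O(\mathcal E)$ for both values of $\zeta$. Now (3) gives (b).

Finally, $\mathscr GZ=4\sum_a\mathrm{Re}\,\mathrm{Tr}(Q_aT_a)+O(P|\nu|)$. By facts 1 and 2,

$$\sum_a\mathrm{Tr}(Q_aT_a)=\sum_a\sum_{j<k}(Q_a-Q_a^*)_{jk}(T_a)_{kj}+O(P|\nu|+P^2+\sqrt{ZPv}).$$

By fact 3, the double sum has modulus at most $\sum_{j<k}2|(T_x)_{jk}||(T_y)_{jk}|\le Z/2$. This proves (c). $\square$

Part (a) implies

$$\mathscr LP\ge2\delta v-CP\quad\text{on }\mathcal S.\tag{6}$$

If $\eta<1$, we may also bound $2\delta(v-C_0P)_+$ below by $c(v-C_0P)$ with $c$ small. Hence there is $r\in(0,1/2)$ such that

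$$\mathscr LP+\frac\eta4P\ge c(P+v)\quad\text{outside }\ \mathcal B:=\{\rho\in\mathcal S:P\ge r\}.\tag{7}$$

**Lemma 4.2.** *Assume $\eta<1$, and let $\beta\in\{0,\delta/12\}$. There is $K\ge1$ such that the functions*

$$Y=Z+\beta|s|^2+KP^2,\qquad Y_\kappa=Y+\kappa^2$$

*satisfy, for all $q,\kappa\in(0,1]$,*

$$\mathscr LY_\kappa^q\ge-2\eta q(1-q)Y_\kappa^q-C(P+v)Y_\kappa^{q-1/2}.\tag{8}$$

*Proof.* Take $K=\max\{1,2C_0^2/\delta\}$. By Lemma 4.1,

$$\mathscr LY\ge(2\delta-4\beta)|\nu|^2-C_0P|\nu|-C(P+v)\sqrt{Y_\kappa},$$

$$|\mathscr GY|\le\sqrt Z\,\big(2\sqrt Z+C_0\sqrt{Pv}\big)+\sqrt\beta|s|\cdot4\sqrt\beta|\nu|+\sqrt KP\Big(\frac{C_0|\nu|}{\sqrt K}+3C_0\sqrt KP\Big).$$

The Cauchy–Schwarz inequality, applied to the second line, gives

$$\frac{(\mathscr GY)^2}{Y_\kappa}\le4Y_\kappa+(16\beta+\delta)|\nu|^2+C(P+v)\sqrt{Y_\kappa}.$$

We insert these bounds in

$$\mathscr LY_\kappa^q=qY_\kappa^{q-1}\Big(\mathscr LY-\frac\eta2(1-q)\frac{(\mathscr GY)^2}{Y_\kappa}\Big).$$

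Inside the parentheses, the coefficient of $|\nu|^2$ is at least $\frac32\delta-12\beta\ge\delta/2$. Moreover, $\frac\delta2|\nu|^2-C_0P|\nu|\ge-CP^2\ge-CP\sqrt{Y_\kappa}$. This proves (8). $\square$

**Corollary 4.3.** *Assume $\eta<1$. For $\varepsilon\in[0,1]$, put*

$$\lambda_\varepsilon=\frac\eta2\max\Big\{1-\varepsilon^2,\frac12\Big\},\qquad\Phi_\varepsilon=Y^{(1+\varepsilon)/2}+K'P.$$

*If $K'$ is large enough, independently of $\varepsilon$, then for every trajectory and all bounded stopping times $\sigma\le\tau$,*

$$\mathbb E\big[e^{\lambda_\varepsilon\sigma}\Phi_\varepsilon(\rho_\sigma)\big]\le\mathbb E\big[e^{\lambda_\varepsilon\tau}\Phi_\varepsilon(\rho_\tau)\big]+C\,\mathbb E\int_\sigma^\tau e^{\lambda_\varepsilon t}\mathbf 1_{\mathcal B}(\rho_t)\,dt.\tag{9}$$

*Proof.* For $q=(1+\varepsilon)/2$, the factor $Y_\kappa^{q-1/2}$ is bounded and $2\eta q(1-q)\le\lambda_\varepsilon$. By (7) and (8), for large $K'$ we have $(\mathscr L+\lambda_\varepsilon)(Y_\kappa^q+K'P)\ge-C\mathbf 1_{\mathcal B}$. Apply Itô's formula and let $\kappa\to0$. $\square$

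We now introduce the spin length. In analogy with the entanglement of assistance [3], define

$$f(\rho)=\max\Big\{\sum_j|\psi_j^*\mathbf J\psi_j|\ :\ \sum_j\psi_j\psi_j^*=\rho\Big\}.$$

By Carathéodory's theorem, $N^2+1$ vectors suffice, and continuous decompositions give the same maximum. Every decomposition with $N^2+1$ vectors has the form $\psi_j=\rho^{1/2}\varphi_j$ with $\sum_j\varphi_j\varphi_j^*=I$. These families $(\varphi_j)$ form a compact set, so $f$ is continuous and admits a Borel choice of maximizer. Since $\psi_j^*J_a\psi_j=\varphi_j^*T_a\varphi_j+s_a|\psi_j|^2$, we have

$$f\le N\sqrt Z+|s|.\tag{10}$$

For integer $J$, let $\mathcal O$ denote the set of rotations of the central eigenstate $\boldsymbol\rho_J$.

**Proposition 4.4.** *Let $J\ge1$ be an integer and $\eta\in(0,1]$. Along every trajectory, $e^{\eta t/2}f(\rho_t)$ is a submartingale. Moreover, for each compact set $\mathcal K\subset\mathcal S\setminus\mathcal O$ there is $\gamma=\gamma(N,\eta,\mathcal K)\in(0,1]$ such that every trajectory starting in $\mathcal K$ satisfies*

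$$e^{\eta/2}\,\mathbb Ef(\rho_1)\ge\mathbb Ef(\rho_0)+\gamma.\tag{11}$$

*Proof.* We adapt the decomposition into vector equations used in [10, Lemma 3.2] and [5], representing the undetected signal by random rotations. On a product space carrying an independent Wiener process $W'$, consider

$$d\psi=\Big(-i\omega J_z-iu_tJ_y-\frac\eta2\tilde J_z^2-\frac\delta2J_z^2\Big)\psi\,dt+\sqrt\eta\,\tilde J_z\psi\,dW+i\sqrt\delta\,J_z\psi\,dW',$$

where $\tilde J_z$ is computed from $\rho_t$. Start solutions $\psi_j$ from a maximizing decomposition of $\rho_0$, discarding zero vectors.

The average of $\sum_j\psi_j\psi_j^*$ over $W'$ solves a linear equation, with the drift of (1) and the diffusion term $\sqrt\eta\{\tilde J_z,\cdot\}dW$. So does $\rho_t$, and by uniqueness the two coincide. Consequently,

$$\sum_j\mathbb E|\psi_j^*\mathbf J\psi_j|(t)\le\mathbb Ef(\rho_t).$$

For one solution $\psi$, put

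$$w=|\psi|^2,\qquad\xi=\psi^*\mathbf J\psi/w,\qquad\chi=\mathrm{Re}(\psi^*\mathbf JJ_z\psi)/w-\xi_z\xi,\qquad\phi=\sqrt{|\xi|^2+\kappa^2}.$$

The function $w\phi$ is the norm of $(w\xi,\kappa w)\in\mathbb R^4$. It is unaffected by the Hamiltonian terms and by the two terms containing $\delta$, which generate rotations. With $\ell=\xi_z-s_z$, the remaining terms contribute

$$d(w\xi)=-\frac\eta2w\,(\xi_x,\xi_y,0)\,dt+2\sqrt\eta\,w(\chi+\ell\xi)\,dW,\qquad dw=2\sqrt\eta\,w\ell\,dW.$$

The noise proportional to $\ell$ is radial in $\mathbb R^4$, so it gives no Itô correction. The drift of $w\phi$ is therefore $\frac\eta2w(R_\kappa-\phi)$, where

$$R_\kappa=\frac{\xi_z^2+\kappa^2}{\phi}+\frac{4(\kappa^2|\chi|^2+|\chi\times\xi|^2)}{\phi^3}\ge0.$$

Using $|\xi|\le\phi\le|\xi|+\kappa$, we obtain

$$e^{\eta t/2}\big(\mathbb Ef(\rho_t)+\kappa\big)-\mathbb Ef(\rho_0)\ge\frac\eta2\sum_j\mathbb E\int_0^tw_jR_\kappa(\psi_j)\,dt'.\tag{12}$$

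Letting $\kappa\to0$ and restarting with indicator weights proves the submartingale property.

To prove (11), consider the invariant polynomial $D(\rho)=\det\big(\mathrm{Re}\,\mathrm{Tr}(\rho J_aJ_b)\big)_{a,b}\ge0$. It vanishes exactly when $\rho$ is supported in the kernel of the spin along some axis, that is, on $\mathcal O$. By (3), $\mathbb ED(\rho_t)\ge\min_{\mathcal K}D-Ct$. By Hadamard's inequality, $D\le J^4\mathrm{Tr}(\rho J_z^2)$. Hence there is $b>0$, independent of the trajectory, with

$$\int_0^1\mathbb E\,\mathrm{Tr}(\rho_tJ_z^2)\,dt\ge2b.$$

Define a probability measure on unit vectors by $\mu(F)=\sum_j\mathbb E\int_0^1w_jF(\psi_j/|\psi_j|)\,dt$. The function $H=\xi_z^2+\chi_z$ is the expectation of $J_z^2$, so $0\le H\le J^2$ and $\mu(H)\ge2b$. Thus $\mu(H\ge b)\ge2p$, where $p=b/(2J^2)$. Choose $\kappa_0>0$ so small that

$$\kappa_0^2\le\frac b2,\qquad\frac{\eta pb^2}{6\kappa_0}-e^{\eta/2}\kappa_0\ge1.$$

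At least one of the following two sets has $\mu$-measure at least $p$.

1. The set $\{H\ge b,\ |\xi|<\kappa_0\}$. There $\chi_z\ge b/2$, so $R_{\kappa_0}\ge b^2/(3\kappa_0)$. In this case (12) gives a gain of at least $1$.
2. The compact set $\{H\ge b,\ |\xi|\ge\kappa_0\}$. There $R_\kappa\to R_0$ uniformly as $\kappa\to0$. If $R_0$ vanished, then $\xi_z=0$ and $\chi$ would be parallel to $\xi$, which forces $\chi_z=0$ and $H=0$. So $R_0$ has a positive minimum on this set, and (12) gives a gain of at least $\frac\eta2p\min R_0$.

The smaller of the two gains is a valid $\gamma$. $\square$

## 5 Limits of exponential stabilization in mean

### 5.1 Arbitrary target eigenstate

We first show that feedback cannot exceed the rate of quantum state reduction.

**Theorem 5.1.** *If $\eta\in(0,1)$, then $\Lambda_{\bar n}\le\eta M/2$ for all $N$, $\bar n$ and $\omega$.*

*Proof.* Suppose that (2) holds, and take $\beta=0$, so that $Y\le CP\le Cd_B^2(\cdot,\boldsymbol\rho_{\bar n})$. Let $n$ be adjacent to $\bar n$, and start from $\rho_0=(1-b^2)\boldsymbol\rho_{\bar n}+b^2\boldsymbol\rho_n$ with $b>0$ small. Since $e_n^*J_ye_{\bar n}\ne0$, we have $Y(\rho_0)\ge cb^2$. By (2), $\mathbb E\sqrt{P(\rho_t)}\le Cbe^{-\lambda t}$.

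Fix $q\in(1/4,1/2)$. The constants below do not depend on $b$, $t$ or $\kappa$. From (6) and $|\mathscr GP|\le C_0P$,

$$\mathscr L(P+\kappa)^{2q}\ge c\,v(P+\kappa)^{2q-1}-C(P+\kappa)^{2q}.$$

Also $Y_\kappa\ge(P+\kappa)^2/2$, and $\mathbb E(P(\rho_t)+\kappa)^{2q}\le Cb+\kappa^{2q}$ because $2q>1/2$. Itô's formula therefore gives

$$\mathbb E\int_0^t(P+v)Y_\kappa^{q-1/2}\,dt'\le C(1+t)(b+\kappa^{2q}).$$

We integrate (8), let $\kappa\to0$ and use Jensen's inequality:

$$c\,b^{2q}e^{-2\eta q(1-q)t}-C(1+t)b\ \le\ \mathbb EY^q(\rho_t)\ \le\ Cb^{2q}e^{-2q\lambda t}.$$

Divide by $b^{2q}$, let $b\to0$, and then let $t\to\infty$. This gives $\lambda\le\eta(1-q)$. Letting $q\uparrow1/2$ completes the proof. $\square$

### 5.2 Strict loss for the central eigenstate

The following theorem is our main result.

**Theorem 5.2.** *Let $N\ge3$ be odd and $\eta\in(0,1)$. There is $\lambda_*<\eta/2$, depending only on $N$ and $\eta$, such that for every $\omega$, every $\rho_0\in\mathcal S\setminus\mathcal O$ and every control,*

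$$\int_0^\infty e^{\lambda_*Mt}\,\mathbb E\big(1-\mathrm{Tr}(\rho_t\boldsymbol\rho_J)\big)\,dt=\infty.\tag{13}$$

*In particular, $\Lambda_J\le\lambda_*M<\eta M/2$.*

*Proof.* Take $\beta=\delta/12$. By (10), $\Phi_\varepsilon\ge cf^{1+\varepsilon}$ uniformly in $\varepsilon\in[0,1]$. Since $s(\boldsymbol\rho_J)=0$ and $\|\rho-\boldsymbol\rho_J\|^2\le2(1-\rho_{J,J})$, we also have $\Phi_1\le C(1-\rho_{J,J})$. Call a trajectory *$\lambda$-fast* if

$$\int_0^\infty e^{\lambda t}\,\mathbb E\Phi_1(\rho_t)\,dt<\infty.$$

It suffices to find $\lambda_*<\lambda_0=\eta/2$ such that no trajectory starting outside $\mathcal O$ is $\lambda_*$-fast.

Let $\tau_t=\inf\{t'\ge t:\rho_{t'}\in\mathcal B\}$. Throughout the proof, $e^{\lambda\tau}$ is understood to be zero on $\{\tau=\infty\}$. There are three steps:

1. we bound from below the weighted probability that a fast trajectory returns to $\mathcal B$;
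2. we show that, starting in $\mathcal B$, some return has weight at least one;
3. we iterate these returns and reach a contradiction.

**Step 1.** We claim that if a trajectory is $\lambda$-fast and $\lambda>\lambda_\varepsilon$, then

$$\mathbb E\,e^{\lambda_\varepsilon\tau_t}\ge c\,e^{\lambda_\varepsilon t}\big(\mathbb Ef(\rho_t)\big)^{1+\varepsilon},\qquad t\ge0,\tag{14}$$

where $c$ depends only on $N$ and $\eta$.

We first prove that $\mathbb E\Phi_\varepsilon(\rho_t)=O(e^{-\lambda t})$, with a constant that may depend on the trajectory. Suppose that some $\alpha\in[\varepsilon,1]$ satisfies

$$\liminf_{T\to\infty}e^{\lambda_\alpha T}\,\mathbb E\Phi_\alpha(\rho_T)=0.\tag{15}$$

Then (9), together with $\mathbf 1_{\mathcal B}\le C\Phi_1$ and $\lambda_\alpha\le\lambda_\varepsilon<\lambda$, gives

$$\mathbb E\Phi_\alpha(\rho_t)\le C\int_t^\infty e^{\lambda_\alpha(t'-t)}\,\mathbb E\Phi_1(\rho_{t'})\,dt'=O(e^{-\lambda t}).$$

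Let $\alpha'\in[\varepsilon,\alpha]$ and $\vartheta=(1+\alpha')/(1+\alpha)$. Since $\Phi_{\alpha'}\le C\Phi_\alpha^\vartheta$, Jensen's inequality gives $\mathbb E\Phi_{\alpha'}(\rho_t)=O(e^{-\vartheta\lambda t})$. Thus $\alpha'$ also satisfies (15) whenever $\vartheta>\lambda_\varepsilon/\lambda$. As (15) holds for $\alpha=1$, finitely many such steps reach $\alpha=\varepsilon$.

Now apply (9) between $t$ and $\tau_t\wedge T$, with $T>t$. The integral vanishes, so

$$e^{\lambda_\varepsilon t}\,\mathbb E\Phi_\varepsilon(\rho_t)\le\big(\max_{\mathcal S}\Phi_\varepsilon\big)\,\mathbb E\,e^{\lambda_\varepsilon\tau_t}+e^{\lambda_\varepsilon T}\,\mathbb E\Phi_\varepsilon(\rho_T).$$

The last term tends to zero as $T\to\infty$. The bound $\Phi_\varepsilon\ge cf^{1+\varepsilon}$ and Jensen's inequality give (14).

**Step 2.** We construct $\lambda_*\in(\lambda_1,\lambda_0)$ such that every $\lambda_*$-fast trajectory starting in $\mathcal B$ satisfies

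$$\mathbb E\,e^{\lambda_*\tau_t}\ge1\quad\text{for some }t\ge2.\tag{16}$$

The set $\mathcal B$ is compact and contains no pure state. Let $\gamma$ be the constant of Proposition 4.4 for $\mathcal K=\mathcal B$. For a trajectory starting in $\mathcal B$, put $X_t=e^{\lambda_0t}f(\rho_t)$ and $m(t)=\mathbb EX_t$. Then $m(t)\ge\gamma$ for $t\ge1$.

Let $T\ge t$. We use optional stopping, and we apply (11) after restarting at $\tau_t$ with the weight $e^{\lambda_0\tau_t}\mathbf 1_{\{\tau_t\le T\}}$. This gives

$$\begin{aligned}m(T+1)&\ge\mathbb E[X_{\tau_t+1};\,\tau_t\le T]+\mathbb E[X_T;\,\tau_t>T]\\&\ge m(t)+\gamma\,\mathbb E[e^{\lambda_0\tau_t};\,\tau_t\le T].\end{aligned}\tag{17}$$

For $t\ge2$, choose $\varepsilon=1/t$ in (14). Then $\lambda_\varepsilon=\lambda_0(1-t^{-2})$, $\ e^{\lambda_\varepsilon t-(1+\varepsilon)\lambda_0t}\ge e^{-1}$ and $m(t)^\varepsilon\ge\gamma$. Hence there is $c_1=c_1(N,\eta)>0$ such that

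$$\mathbb E\,e^{\lambda_{1/t}\tau_t}\ge2c_1m(t)\tag{18}$$

whenever the trajectory is $\lambda$-fast for some $\lambda>\lambda_{1/t}$.

Choose an integer $n$ and times $2=t_1<\dots<t_n$ such that

$$2c_1\gamma(1+c_1\gamma)^{n-1}\ge1,\qquad t_{k+1}\ge t_k+1,\qquad\exp\Big(-\frac{\lambda_0(t_{k+1}-1)}{2t_k^2}\Big)\le c_1\gamma.$$

Set $\lambda_*=\lambda_0\big(1-\frac1{2t_n^2}\big)$. These choices depend only on $N$ and $\eta$, and $\lambda_*-\lambda_{1/t_k}\ge\lambda_0/(2t_k^2)$ for all $k\le n$.

Suppose that a $\lambda_*$-fast trajectory starting in $\mathcal B$ violates (16). Fix $k<n$, and write $\tau=\tau_{t_k}$ and $T=t_{k+1}-1$. Since $\mathbb Ee^{\lambda_*\tau}<1$,

$$\mathbb E[e^{\lambda_{1/t_k}\tau};\,\tau>T]\le e^{-(\lambda_*-\lambda_{1/t_k})T}\le c_1\gamma\le c_1m(t_k).$$

By (18), it follows that $\mathbb E[e^{\lambda_0\tau};\,\tau\le T]\ge c_1m(t_k)$. By (17),

$$m(t_{k+1})\ge(1+c_1\gamma)\,m(t_k).$$

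Therefore $2c_1m(t_n)\ge1$. But then (18) gives (16) at $t=t_n$, a contradiction.

**Step 3.** Suppose that a trajectory starting at $\rho_0\notin\mathcal O$ is $\lambda_*$-fast. Let $\sigma$ be any stopping time with $\rho_\sigma\in\mathcal B$ on $\{\sigma<\infty\}$. On this event, (6) gives $\mathbb E(P(\rho_{\sigma+t})\,|\,\mathcal F_\sigma)\ge re^{-Ct}$. Hence

$$\mathbb E\,e^{\lambda_*\sigma}\le C\,\mathbb E\int_\sigma^\infty e^{\lambda_*t}\Phi_1(\rho_t)\,dt<\infty.\tag{19}$$

If $\mathbb P(\sigma<\infty)>0$, we may therefore restart at $\sigma$ with the weight $e^{\lambda_*\sigma}$. The new trajectory starts in $\mathcal B$, and it is $\lambda_*$-fast because the integral in (19) is finite. Step 2 gives a stopping time $\sigma'\ge\sigma+2$, with $\rho_{\sigma'}\in\mathcal B$ on $\{\sigma'<\infty\}$, such that $\mathbb Ee^{\lambda_*\sigma'}\ge\mathbb Ee^{\lambda_*\sigma}$.

By Proposition 4.4 with $\mathcal K=\{\rho_0\}$, we have $\mathbb Ef(\rho_1)>0$. So (14) with $\varepsilon=1$ shows that $\sigma_1=\tau_1$ is finite with positive probability. Iterating, we get stopping times $\sigma_k\ge k$ with

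$$\mathbb Ee^{\lambda_*\sigma_k}\ge\mathbb Ee^{\lambda_*\sigma_1}>0.$$

However, the integral in (19) tends to zero for $\sigma=\sigma_k$ as $k\to\infty$. This contradiction proves (13). The bound on $\Lambda_J$ follows from $1-\rho_{J,J}\le d_B(\rho,\boldsymbol\rho_J)$. $\square$

**Remark 5.3.** The proofs use only that the control acts by rotations. They remain valid with additional controls along $J_x$ and $J_z$. They also remain valid for rotations driven, with bounded gain, by a Wiener process independent of $W$. In each case (3) is unchanged, and the same rotations are added to the equation for $\psi$. Hence, for the central eigenstate and $\eta<1$, no tuning of the noise-assisted feedback of [2] can approach the open-loop rate arbitrarily closely.

## 6 Three-level systems

In this section $N=3$, so the central eigenstate is $\boldsymbol\rho_1$.

### 6.1 An explicit bound

We use the Cartesian basis, in which $(J_a)_{bc}=-i\epsilon_{abc}$. There, rotations are real orthogonal matrices and $\boldsymbol\rho_1$ is the projection on the $z$ axis. Let $A(\rho)$ be the entrywise real part of $\rho$ in this basis. The bound $4\eta M/3$ of [8] comes from the function $(\det\rho)^{1/3}$. Replacing $\rho$ by $A(\rho)$ divides it by three.

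**Theorem 6.1.** *Let $N=3$ and $\eta\le3/4$. For every $\omega$, every $\rho_0\in\mathcal S$ and every control,*

$$\mathbb E\,d_B(\rho_t,\boldsymbol\rho_1)\ge\big(4\det A(\rho_0)\big)^{1/3}e^{-4\eta Mt/9},\qquad t\ge0.$$

*In particular, $\Lambda_1\le4\eta M/9$.*

*Proof.* The function $h=(4\det A)^{1/3}$ is invariant. By Hadamard's inequality,

$$h\le(4A_{xx}A_{yy})^{1/3}\le(1-\mathrm{Tr}(\rho\boldsymbol\rho_1))^{2/3}\le d_B(\rho,\boldsymbol\rho_1).$$

Let $X^\circ$ denote the traceless part of a matrix $X$. Where $A>0$,

$$D^2h[E,E]=-\frac h3\big\|(A^{-1/2}(\mathrm{Re}\,E)A^{-1/2})^\circ\big\|^2.$$

Write $\rho=A+A^{1/2}BA^{1/2}$. The matrix $B$ is Hermitian and purely imaginary, and $-I\le B\le I$ because both $\rho$ and its complex conjugate are nonnegative. Write also $A^{-1/2}J_zA^{1/2}=U+iV$ with $U,V$ Hermitian. Then $U$ is purely imaginary, $V$ is traceless, and

$$\|U\|^2-\|V\|^2=\mathrm{Tr}\,J_z^2=2.$$

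With $F=\{U,B\}+i[V,B]$, we have

$$A^{-1/2}(\mathrm{Re}\,\Gamma)A^{-1/2}=-2V,\qquad A^{-1/2}(\mathrm{Re}\,G)A^{-1/2}=F-2s_zI.$$

Thus (3) gives $\mathscr Lh=\frac h6\big(4\|V\|^2-\eta\|F^\circ\|^2\big)$.

Purely imaginary Hermitian $3\times3$ matrices are real combinations of the $J_a$. So $B=b\,\mathbf n\cdot\mathbf J$ with $0\le b\le1$ and $|\mathbf n|=1$. Index an eigenbasis of $\mathbf n\cdot\mathbf J$ by its eigenvalues $1,0,-1$. In this basis the diagonal of $U$ has the form $(\alpha,0,-\alpha)$, and

$$F_{jk}=b\big((j+k)U_{jk}+i(k-j)V_{jk}\big).$$

The contributions to $\|F^\circ\|^2$ are bounded as follows.

- The diagonal of $F$ is $b(2\alpha,0,2\alpha)$. It contributes at most $\frac83\alpha^2=\frac43\sum_j|U_{jj}|^2$.
- If $|j-k|=1$, then $|F_{jk}|^2\le(|U_{jk}|+|V_{jk}|)^2\le\frac43|U_{jk}|^2+4|V_{jk}|^2$.
- If $|j-k|=2$, then $|F_{jk}|^2\le4|V_{jk}|^2$.

Hence $\|F^\circ\|^2\le\frac43\|U\|^2+4\|V\|^2=\frac83+\frac{16}3\|V\|^2$, and

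$$\mathscr Lh\ge\Big(-\frac{4\eta}9+\frac29(3-4\eta)\|V\|^2\Big)h\ge-\frac{4\eta}9h.$$

We may assume $h(\rho_0)>0$. Stopping when $h$ first reaches $\kappa\in(0,h(\rho_0))$ gives $h(\rho_0)\le e^{4\eta t/9}(\mathbb Eh(\rho_t)+\kappa)$. Let $\kappa\to0$. $\square$

**Remark 6.2.** Figure 3 of [5] has the target $\boldsymbol\rho_1$, with $\eta=0.3$ and $\rho_0=\mathrm{diag}(0.3,0.4,0.3)$. Here $\det A(\rho_0)=0.036$, so $\mathbb E\,d_B(\rho_t,\boldsymbol\rho_1)\ge0.52\,e^{-4\eta Mt/9}$. Under any feedback, the true mean therefore ends up above the reference curve of exponent $-\eta M/2$. This is consistent with the almost sure results of [5], since the mean is governed by rare trajectories.

### 6.2 Feedback controller design

We now show that Theorem 5.2 extends neither to all targets nor to $\eta=1$. Put

$$g_1=\frac{e_0-e_2}{\sqrt2},\qquad g_2=\frac{e_0+e_2}{\sqrt2},\qquad g_3=e_1.$$

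The operator $J_z$ exchanges $g_1$ and $g_2$ and annihilates $g_3$. The rotation $e^{-i\theta J_y}$ fixes $g_2$ and turns the plane spanned by $g_1,g_3$ through the angle $\theta$. In particular, a quarter turn empties the central level, and a half turn exchanges the extremal levels.

**Theorem 6.3.** *Let $N=3$, $\eta\in(0,1)$ and $\bar n\in\{0,2\}$. For every $\omega$ and every $\lambda<\eta M/2$, there is a bounded sampled feedback satisfying (2) for all $\rho_0\in\mathcal S$. Hence $\Lambda_{\bar n}=\eta M/2$.*

*Proof.* By symmetry, take $\bar n=0$, and write $p_k=\rho_{k,k}$. The controller repeats a cycle of length $T+\Delta$. It first sets $u=0$ for a time $T$ and finds an index $k$ maximizing $p_k$. It then applies $u=k\pi/(2\Delta)$ for a time $\Delta$.

Suppose for the moment that the rotation through $k\pi/2$ is instantaneous, and let $p_j'$ be the populations just after it.

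- If $k=0$, then $p_1'=p_1$ and $p_2'=p_2$.
- If $k=1$, then $p_1'\le p_0+p_2$ and $p_2'\le1$.
- If $k=2$, then $p_1'=p_1$ and $p_2'=p_0$.

Since $p_k\ge1/3$, in all three cases

$$\sqrt{p_1'}\le\sqrt{3p_0p_1}+\sqrt{3p_1p_2},\qquad\sqrt{p_2'}\le\sqrt{3p_0p_2}+\mathbf 1_{\{k=1\}}.$$

Let $x_j=\mathbb E\sqrt{p_j}$ at the start of the cycle, and let $x_j'$ be the same quantity at its end. The martingale property gives $\mathbb P(k=j)\le3\,\mathbb Ep_j\le3x_j$. By (4), the finite duration of the pulse adds at most $C\Delta^{1/4}$ to the conditional mean of each square root when $k\ne0$. It adds nothing when $k=0$, because the square roots are then supermartingales. The open-loop identities now give, componentwise,

$$\begin{pmatrix}x_1'\\x_2'\end{pmatrix}\le\left[\begin{pmatrix}2\sqrt3\,e^{-\eta T/2}&0\\3&\sqrt3\,e^{-2\eta T}\end{pmatrix}+C\Delta^{1/4}\begin{pmatrix}1&1\\1&1\end{pmatrix}\right]\begin{pmatrix}x_1\\x_2\end{pmatrix}.$$

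Choose $T$ with $2\sqrt3e^{-\eta T/2}<e^{-\lambda T}$. For small $\Delta$, the spectral radius of this nonnegative matrix is less than $e^{-\lambda(T+\Delta)}$. Since $d_B(\rho,\boldsymbol\rho_0)$ is comparable to $\sqrt{p_1}+\sqrt{p_2}$, this proves (2) at the ends of the cycles.

Inside a cycle, $\mathbb E\,d_B\le C(x_1+x_2)$. Indeed, the square roots are supermartingales while $u=0$, and a pulse occurs with probability at most $3(x_1+x_2)$. So (2) holds at all times. Theorem 5.1 gives the matching upper bound on $\Lambda_{\bar n}$. $\square$

**Theorem 6.4.** *Let $N=3$, $\eta=1$ and $\omega=0$. There is a constant $C$ such that, from each $\rho_0\in\mathcal S$, some piecewise constant control gives*

$$\mathbb E\,d_B(\rho_t,\boldsymbol\rho_1)\le C\,d_B(\rho_0,\boldsymbol\rho_1)(1+Mt)e^{-Mt/2},\qquad t\ge0.$$

*Moreover, $\Lambda_1=M/2$.*

*Proof.* By (10) and Lemma 4.1(a), $f\le Cd_B(\cdot,\boldsymbol\rho_1)$. Since $f$ is not identically zero, Proposition 4.4 gives $\Lambda_1\le1/2$.

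For the construction, we work in the basis $(g_1,g_2,g_3)$, where $J_z$ and $R=-iJ_y$ are real. The real part of $\rho_t$ in this basis solves (1) with the same control and has the same distance to $\boldsymbol\rho_1$. We may thus assume that $\rho_t$ is real. Put $d_0=d_B(\rho_0,\boldsymbol\rho_1)$. We assume $d_0>0$, since otherwise $u\equiv0$ works.

**Step 1.** We show that every control gives

$$\mathbb E\sqrt{P(\rho_t)}\le Cd_0e^{-t/2}.\tag{20}$$

We have $\rho_t=L_t\rho_0L_t^{\mathsf T}$, where $L_0=I$ and $dL=(uR-\frac12\tilde J_z^2)L\,dt+\tilde J_zL\,dW$. Let $\hat L$ be the cofactor matrix of $L$. Cofactors are multiplicative and $P=2\,\mathrm{Tr}\,\mathrm{cof}\rho$, so $P(\rho_t)\le\|\hat L_t\|^2P(\rho_0)$. The identity $\mathrm{cof}(I+X)=(1+\mathrm{Tr}X)I-X^{\mathsf T}+\mathrm{cof}X$ and Itô's formula give

$$d\hat L=\Big(uR+\frac32J_z^2-2I\Big)\hat L\,dt-(J_z+2s_zI)\hat L\,dW.$$

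For $x(t)=\hat L_tx(0)$ and $q=x_2^2-x_1^2-x_3^2$, it follows that

$$dx_2=-\tfrac12x_2\,dt-(x_1+2s_zx_2)\,dW,\qquad dq=\big((4s_z^2-2)q+2x_3^2\big)dt-4s_zq\,dW.$$

The equation for $q$ is linear with a nonnegative source. Hence the open cone $\{q>0,\ x_2>0\}$ is invariant. In this cone $|x|\le\sqrt2\,x_2$, so $\mathbb E|x(t)|\le\sqrt2e^{-t/2}|x(0)|$. The cone contains a basis of $\mathbb R^3$, which gives $\mathbb E\|\hat L_t\|\le Ce^{-t/2}$ and (20).

**Step 2.** We define the control. Let $a_j=g_j^*\rho g_j$. Let $\ell(\rho)$ be the smaller eigenvalue of the compression of $\rho$ to the span of $g_1,g_3$, and put $\Theta=a_1-\ell\ge0$. The function $\Theta$ is Lipschitz, and $\Theta(\rho_0)\le d_0^2$. By interlacing, $\ell$ is at most the second largest eigenvalue of $\rho$, so $a_1\le P+\Theta$.

Along $\theta\mapsto e^{\theta R}\rho e^{-\theta R}$, the function $\Theta$ is a multiple of $\sin^2(\theta-\theta_0)$ for some $\theta_0(\rho)\in[-\pi/2,\pi/2]$. It therefore decreases to zero as $\theta$ goes from $0$ to $\theta_0$.

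Divide $[0,\infty)$ into consecutive intervals of lengths $\Delta_0,\Delta_1,\dots\le1$. On the $j$th interval set $u=\theta_0/\Delta_j$, with $\theta_0$ evaluated at its left endpoint. By (4), $\mathbb E\Theta\le C\sqrt{\Delta_j}$ at its right endpoint. Throughout the interval, $\mathbb E\Theta\le C(\sqrt{\Delta_{j-1}}+\sqrt{\Delta_j})$ if $j\ge1$, and $\mathbb E\Theta\le d_0^2+C\sqrt{\Delta_0}$ if $j=0$. Subdividing each $[k,k+1]$ finely enough thus ensures

$$\mathbb E\Theta(\rho_t)\le Cd_0^2e^{-t}.\tag{21}$$

**Step 3.** By (20) and (21), $\mathbb E\sqrt{a_1(t)}\le Cd_0e^{-t/2}$. The drift of $a_2$ is $a_1-a_2$, and $P(\rho_t)$ is a supermartingale by (5). So for an integer $k$ and $t\in[k,k+1]$,

$$\mathbb E(a_2(t)\,|\,\mathcal F_k)\le e^{-(t-k)}a_2(k)+P(\rho_k)+\mathbb E\Big(\int_k^{k+1}\Theta(\rho_{t'})\,dt'\,\Big|\,\mathcal F_k\Big).$$

Taking square roots and using Jensen's inequality, we get

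$$\mathbb E\sqrt{a_2(t)}\le e^{-(t-k)/2}\,\mathbb E\sqrt{a_2(k)}+Cd_0e^{-k/2}.$$

Iteration gives $\mathbb E\sqrt{a_2(t)}\le Cd_0(1+t)e^{-t/2}$. The result follows from $d_B^2(\rho,\boldsymbol\rho_1)\le2(a_1+a_2)$. $\square$

## 7 Conclusion and perspectives

Under imperfect detection, the rate $\eta M/2$ of quantum state reduction is an upper bound for stabilization in mean in every dimension. For the central eigenstate in odd dimension it cannot even be approached. For three-level systems this separates the two kinds of target: the extremal eigenstates have optimal rate $\eta M/2$, while the central one has a strictly smaller rate.

We have not determined the value of $\Lambda_J$ for $\eta<1$. The gap produced by the proof of Theorem 5.2 is very small, and we do not claim that the constant $4/9$ is optimal. It would be interesting to know whether the gap stays bounded away from zero as $N\to\infty$, and which other eigenstates have a gap when $N\ge4$.
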